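# Sharp Dependence on p of the Finite Element Error for the p-Laplacian

Claude

*Autonomous unpublished manuscript*

We determine how the worst-case error of linear finite elements for the $p$-Laplacian with zero boundary values depends jointly on the mesh size $h$ and on $p\in(1,\infty)$. On a Lipschitz polytope with a shape-regular mesh, the energy error divided by $\|f\|_{p/(p-1)}\|\nabla u\|_p$ is at most $Ch\log\min\{p,1/h\}$ for $p\ge2$, and at most $C\min\{h/\sqrt{p-1},\,p-1\}$ for $p\le2$. The constant is independent of $p$, $h$ and $f$. Both bounds are attained, up to a constant, on quasi-uniform meshes with finitely many facet directions. On such meshes, resolving every bounded load as $p\to1$ requires $h\lesssim(p-1)^{3/2}$, and for large $p$ the logarithm appears already for $f=1$ on nonconvex polygons. The main tool is an approximation of Sobolev functions that does not increase the $p$-Dirichlet energy.

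**KEY WORDS:** p-Laplacian; extreme exponents; finite element error; energy diminishing approximation; locking.

**SUBJECT CLASSIFICATION:** 65N30; 65N15; 35J92.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope. For $1<p<\infty$, $q=p/(p-1)$ and $f\in L^q(\Omega)$, we consider

$$-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

The solution $u$ minimizes

$$J(v)=\frac1p\int_\Omega|\nabla v|^p-\int_\Omega fv$$

over $W_0^{1,p}(\Omega)$. Its approximation $u_h$ minimizes $J$ over the continuous piecewise linear functions in that space.

Huang, Li and Liu [11] designed preconditioned descent algorithms for the case where $p+1/(p-1)$ is large, and computed $u_h$ for exponents from $1.1$ to $1000$. Later solvers for such exponents are given in [3, 7, 14]. We ask how accurate $u_h$ itself is in this regime. In Tables I–V of [11], computed on a disc with $f=1$, the order of convergence falls as $p$ grows, and the authors suggest that it levels off at one. Their Remark 1 points out that the problem becomes very sensitive to $f$ as $p\to1$.

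The existing error analysis is for fixed $p$. Quasi-norm estimates give an energy error $O(h^2)$ when $|\nabla u|^{p/2-1}\nabla u\in H^1$, see [4, 8, 9, 16], and Savaré [15] proved fractional regularity on general Lipschitz domains. All constants there depend on $p$. For general data, the only bound uniform in $p$ that we know is $O(h^{1/2})$. It comes from mollifying at the scale $h^{1/2}$, as is done for the total variation in [17].

There is also work on the limit problems. For $p=1$, an interpolant that diminishes the anisotropic total variation on Cartesian meshes is constructed in [5]. Caillaud and Chambolle [6] found the rate $h^{2/3}$ for a finite difference scheme at a straight diagonal jump. For gradient constraints, which correspond to $p=\infty$, the estimates of [1] use nonconforming elements, whose interpolant diminishes every convex gradient energy.

To state our answer, put

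$$\Lambda=\Lambda(p,h)=\begin{cases}\min\{(p-1)^{-1/2},\,h^{-1/3}\},&1<p\le2,\\[2pt] \log\min\{p,\,1/h\},&p>2.\end{cases} \tag{1.2}$$

We prove that on every shape-regular mesh

$$J(u_h)-J(u)\le C\min\{h\Lambda,\,p-1\}\,\|f\|_q\|\nabla u\|_p, \tag{1.3}$$

with $C$ independent of $p$, $h$ and $f$. On quasi-uniform meshes with finitely many facet directions, the reverse inequality holds for a suitable load depending on $p$ and the mesh. Thus the two kinds of degeneracy behave very differently: a large $p$ costs $\log p$, whereas $p$ near one costs $(p-1)^{-1/2}$. In particular, the first order suggested in [11] holds up to a logarithm, uniformly in $p\ge2$, for every $f\in L^2$.

Estimate (1.3) follows from an approximation theorem with stability constant exactly one (Theorem 1). Averaging lowers the energy by an amount comparable to the local variance of the gradient, and this gain can pay for interpolation. For large $p$ the average must be taken at the scale $\sqrt p\,h$, which moves the function too far. We therefore combine $O(\log p)$ scales by nonlinear truncations.

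Three ingredients are familiar from elsewhere. Bounding the derivative of an average by a variance is a reverse Poincaré inequality [2]. Accepting a wide average only where it stays near a narrower one resembles Lepski's method [13]. Lemma 4 is in the spirit of Lasry–Lions regularization [12].

Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 treats loads that do not depend on $p$ or $h$.

## 2. PRELIMINARY

Let $\mathcal T^h$ be a conforming triangulation of $\Omega$ into closed simplices $K$ of diameter $h_K$, each containing a ball of diameter $h_K/R$. Let $h=\max h_K\le1/2$. Let $V_0^h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, and let $I_h$ be nodal interpolation. Functions in $W_0^{1,p}(\Omega)$ are extended by zero. Unless stated otherwise, the positive constants $C,c$ depend only on $\Omega$ and $R$.

There is $C_I\ge1$ such that on each $K$

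$$h^{-1}|I_hW-W|+|\nabla(I_hW-W)|\le C_Ih\|D^2W\|_{L^\infty(K)},\qquad |\nabla I_hW|\le Ch_K^{-1}\max_K|W|. \tag{2.1}$$

Let $N$ and $N_h$ be the suprema of $\int fv$ subject to $\|\nabla v\|_p\le1$, over $W_0^{1,p}(\Omega)$ and $V_0^h$ respectively. Minimizing $J$ along rays gives

$$N=\|\nabla u\|_p^{p-1},\qquad J(u)=-\frac{N^q}{q}=-\frac1q\int_\Omega fu, \tag{2.2}$$

and the same identities hold for $N_h$ and $u_h$.

Let $F(a)=|a|^{p/2-1}a$. For $1<p\le p_0$, integration along the segment from $b$ to $a$ gives the standard inequalities

$$|F(a)-F(b)|^2\asymp(|a|+|b|)^{p-2}|a-b|^2, \tag{2.3}$$

$$|a|^p-|b|^p-p|b|^{p-2}b\cdot(a-b)\ge c(p-1)(|a|+|b|)^{p-2}|a-b|^2, \tag{2.4}$$

with constants depending only on $p_0$.

We use the probability densities

$$\rho_\delta(z)=c_d\delta^{-d}(1-|z|^2/\delta^2)_+^2,\qquad k_\delta(z)=c_d'\delta^{-d}(1+|z|^2/\delta^2)^{-(d+4)/2}.$$

Since $\|v\|_p\le\operatorname{diam}(\Omega)\|\nabla v\|_p$, a bound $\|\nabla w\|_p\le(1+t)\|\nabla v\|_p$ can be turned into $\|\nabla w\|_p\le\|\nabla v\|_p$ by dividing $w$ by $1+t$. This moves $w$ by at most $Ct\|\nabla v\|_p$ in $L^p$. We call this *rescaling*.

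Write $\Omega^t=\{x\in\mathbb R^d:\operatorname{dist}(x,\Omega^c)\le t\}$.

**Lemma 1.** For $v\in W_0^{1,p}(\Omega)$ and $t>0$ there is $v^t\in W_0^{1,p}(\Omega)$ vanishing on $\Omega^t$, with $\|\nabla v^t\|_p\le\|\nabla v\|_p$ and $\|v-v^t\|_p\le Ct\|\nabla v\|_p$.

*Proof.* Patching the outward directions of the Lipschitz charts gives a smooth compactly supported field $X$ such that $x+tX(x)\notin\Omega$ for $x\in\Omega^t$ and $t\le t_0$ (cf. [10]). The map $x\mapsto x+tX(x)$ has derivative $I+O(t)$. So it suffices to rescale $v(x+tX(x))$. For $t>t_0$ take $v^t=0$. □

## 3. ENERGY DIMINISHING APPROXIMATION

### 3.1. Averaging at a Single Scale

For bounded exponents one average is enough.

**Lemma 2.** Let $1<p\le p_0$, $\delta\ge2h$ and $\beta=h^2/\delta^2$. Let $v\in W_0^{1,p}(\Omega)$ vanish on $\Omega^\delta$, and put $V=\rho_\delta*v$. Then $I_hV\in V_0^h$ and

$$\|v-I_hV\|_p\le C\delta\|\nabla v\|_p,\qquad \|\nabla I_hV\|_p^p\le\big(1+C(\beta-c(p-1))_+\big)\|\nabla v\|_p^p,$$

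where the constants also depend on $p_0$.

*Proof.* Assume $v\ne0$. Write $\rho=\rho_\delta$, $k=k_\delta$, $g=\nabla v$, $\xi=\nabla V$ and $e=I_hV-V$, extended by zero. Integrals are over $\mathbb R^d$. Set

$$m=\rho*|g|,\qquad \tilde m=k*|g|,\qquad M=\max\{m,\beta\tilde m\},$$

$$s(x)=\int k(x-y)|g(y)-\xi(x)|\,dy,\qquad H(x)=\sup_{B(x,h)}|D^2V|.$$

Then $|\xi|\le m\le C\tilde m$ and $s\le C\tilde m$. For $|w|\le h$ we have

$$\delta|\nabla\rho(z+w)|\le C(\sqrt{\rho k}+\sqrt\beta\,k)(z)\le Ck(z).$$

Using $\int\nabla\rho=0$ for the first bound below and Cauchy–Schwarz for the second, we obtain

$$\delta(H+|\nabla m|)\le Cs,\qquad \delta(H+|\nabla M|)\le C\sqrt{M\tilde m}. \tag{3.1}$$

Also $|e|\le Ch^2H$ and $|\nabla e|\le ChH$. The $L^p$ estimate follows.

Let $G=\int(|g|^p-|\xi|^p)\ge0$ and $\Theta=\int\tilde m^{p-2}s^2$. We claim that

$$\int|\xi+\nabla e|^p\le\int|g|^p-\tfrac12G+C\beta\Theta. \tag{3.2}$$

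For $p\ge2$ put $\sigma=|\xi|^{p-2}\xi$. Then

$$|\xi+\nabla e|^p\le|\xi|^p+p\sigma\cdot\nabla e+C\tilde m^{p-2}|\nabla e|^2,\qquad |\operatorname{div}\sigma|\le C\tilde m^{p-2}H.$$

Integrating the middle term by parts gives (3.2).

For $p<2$ put $\sigma=M^{p-2}\xi$. We use the quadratic majorant $|\zeta|^p\le M^p+\frac p2M^{p-2}(|\zeta|^2-M^2)$, which also underlies the Kačanov iteration [7]. Since $|\xi|\le M$, it yields

$$|\xi+\nabla e|^p\le\tfrac12(M^p+|\xi|^p)+p\sigma\cdot\nabla e+M^{p-2}|\nabla e|^2.$$

After integration by parts, and because $\int m^p\le\int|g|^p$, it remains to show that

$$M^p-m^p+h^2M^{p-2}H(H+|\nabla M|)\le C\beta\tilde m^{p-2}s^2.$$

Where $m>\tilde m/2$ we have $M=m$, and the first bound in (3.1) applies. Elsewhere $s\ge\tilde m/2$, and the second bound shows that the left side is at most $\beta\tilde m^p+C\beta M^{p-1}\tilde m\le C\beta\tilde m^p$. This proves (3.2).

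Clearly $\Theta\le C\int|g|^p$. So the lemma follows once we show that $(p-1)\Theta\le CG$. Let

$$n(z)=\|F(g(\cdot-z))-F(\xi)\|_2,\qquad n_0(z)=\|F(g(\cdot-z))-F(g)\|_2.$$

Integrating (2.4) with $a=g(x-z)$ and $b=\xi(x)$ against $\rho(z)\,dz\,dx$ gives $(p-1)\int\rho n^2\le CG$. Moreover,

$$\tilde m^{p-2}s^2\le C\int k(x-y)(|g(y)|+|\xi(x)|)^{p-2}|g(y)-\xi(x)|^2dy.$$

For $p\le2$ this follows from the Cauchy–Schwarz and Jensen inequalities, and for $p\ge2$ from $\tilde m\le|\xi|+s$. Hence $\Theta\le C\int kn^2$.

Finally, $n_0$ is subadditive, $n_0(z)\le n(z+w)+n(w)$, and $n(z)\le n_0(z-w)+n(w)$. Averaging over $|w|\le\delta/4$ bounds $n_0(z)^2$ by $C\int\rho n^2$ for $|z|\le\delta/4$, and then gives

$$n(z)^2\le C(1+|z|/\delta)^2\int\rho n^2\qquad\text{for all }z.$$

Thus $\int kn^2\le C\int\rho n^2$. □

### 3.2. Lipschitz Functions

Put $\kappa=10C_Ih$ and $Q(W)=|\nabla W|^2+\kappa|D^2W|$, with the operator norm on matrices.

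**Lemma 3.** (a) If $W\in C^{1,1}(K)$ and $Q(W)\le Q_0\le4$ a.e. on $K$, then $|\nabla I_hW|^2\le Q_0$ on $K$.

(b) Let $\eta\ge0$, and let $\varphi\ge0$ be continuous and piecewise $C^1$ on $\mathbb R$, with $\kappa|\varphi'|\le\varphi+\eta$. Put $\theta=1/(1+\varphi)$ and $T(s)=\int_0^s\theta$. If $U,U'\in C^{1,1}$ and $W=U+T(U'-U)$, then $\nabla W=(1-\theta)\nabla U+\theta\nabla U'$ and

$$Q(W)\le(1-\theta)Q(U)+\theta Q(U')+\eta|\nabla(U'-U)|^2\quad\text{a.e.},$$

where $\theta$ is evaluated at $U'-U$.

*Proof.* (a) Let $H=\|D^2W\|_{L^\infty(K)}\le4/\kappa$. Take a point $x$ where $|D^2W|\ge H/2$ and $Q(W)\le Q_0$. By (2.1),

$$|\nabla I_hW|^2\le(|\nabla W(x)|+\kappa H/10)^2\le|\nabla W(x)|^2+\kappa H/2\le Q_0.$$

(b) With $\zeta=\nabla(U'-U)$ we have

$$|\nabla W|^2=(1-\theta)|\nabla U|^2+\theta|\nabla U'|^2-\theta(1-\theta)|\zeta|^2,$$

$$D^2W=(1-\theta)D^2U+\theta D^2U'+\theta'\zeta\otimes\zeta.$$

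Now use $\kappa|\theta'|\le(\varphi+\eta)\theta^2\le\theta(1-\theta)+\eta$. □

We need two truncations of this kind.

* For $\tau\ge\kappa$, take $\varphi=1+s^2/\tau^2$ and $\eta=0$. The resulting function $T_\tau$ satisfies $|T_\tau|\le2\tau$.
* For $0<\eta\le1/2$ and $\lambda\ge3\kappa\log(1/\eta)$, take
$$\varphi=\min\big\{\eta\big(\exp((|s|-\lambda)_+/\kappa)-1\big),\ s^2/\lambda^2\big\}.$$
The resulting function $T_{\lambda,\eta}$ satisfies
$$T_{\lambda,\eta}(s)=s\ \text{ for }|s|\le\lambda,\qquad|T_{\lambda,\eta}|\le4\lambda,\qquad\theta(s)\ge\frac{\lambda^2}{\lambda^2+s^2}. \tag{3.3}$$

**Lemma 4.** There are constants $C_1\ge10C_I$ and $\epsilon_0>0$ with the following property. Let $\phi$ be 1-Lipschitz on $\mathbb R^d$, $0<\epsilon\le\epsilon_0$, $\lambda=C_1h\log(1/\epsilon)$ and $\delta\ge\kappa/\sqrt\epsilon$. Then there is a 1-Lipschitz function $W$ such that $|W-\phi|\le15\lambda$, $W=0$ wherever $\phi=0$, and

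$$|\nabla I_hW|^2\le1+C\epsilon\quad\text{on every element}.$$

On every element throughout which $|\rho_\delta*\phi-\phi|\ge\lambda$, we have the stronger bound

$$|\nabla I_hW|^2\le1+C\epsilon-c\lambda^2/\delta^2. \tag{3.4}$$

*Proof.* We first describe one averaging step. Suppose $W\in C^2$, $|\nabla W|\le1$ and $Q(W)\le1+\epsilon'$. For $r>0$ set

$$\mu=\tfrac12\rho_r+\tfrac12\int_0^1\rho_{tr}\,dt,\qquad\bar W=\mu*W,\qquad S(x)=\int\mu(z)|\nabla W(x-z)-\nabla\bar W(x)|^2dz.$$

Since $\rho_r$ is even,

$$\rho_{tr}*W(x)-W(x)=-\int_0^t\!\!\int\rho_r(z)\,z\cdot\big(\nabla W(x-t'z)-\nabla\bar W(x)\big)\,dz\,dt'.$$

Therefore

$$|\rho_r*W-W|\le r\sqrt{2S},\qquad|\bar W-W|\le r\sqrt{2S}. \tag{3.5}$$

From $\int|\nabla\rho_r|^2/\rho_r\le Cr^{-2}$ we get $|D^2(\rho_r*W)|\le C\sqrt S/r$. Also $|\nabla\bar W|^2=\mu*|\nabla W|^2-S$. Hence

$$Q(\bar W)\le\tfrac12\rho_r*|\nabla W|^2+\tfrac12\int_0^1\rho_{tr}*Q(W)\,dt-S+\frac{C\kappa\sqrt S}r\le1+\frac{\epsilon'}2+\frac{C_2\kappa^2}{r^2}-\frac S2, \tag{3.6}$$

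where we may assume $C_2\ge1$.

Choose $\tau=2\sqrt{C_2}\,\kappa$ and $r=\tau/\sqrt{\epsilon'}$. With $s=\bar W-W$, (3.5) and (3.6) give

$$Q(\bar W)\le1+\epsilon'-\tfrac14\epsilon'(1+s^2/\tau^2).$$

For $T_\tau$ we have $\theta(s)(1+s^2/\tau^2)\ge1/2$. By Lemma 3(b), the function $W+T_\tau(\bar W-W)$ is 1-Lipschitz and has $Q\le1+\frac78\epsilon'$. It differs from $W$ by at most $Ch$.

Start from $\rho_{C\kappa}*\phi$, for which $Q\le2$, and repeat this step $\lceil8\log(1/\epsilon)\rceil$ times. We obtain $W$ with $Q(W)\le1+\epsilon$, and with $|W-\phi|\le\lambda/4$ if $C_1$ is large enough.

Perform one more step, now with $r=\delta$ and $\tau=\lambda$, and call the result $W'$. Then $|W'-\phi|\le3\lambda$ and

$$Q(W')\le1+C\epsilon-\tfrac12\theta S,\qquad\theta\ge(2+2\delta^2S/\lambda^2)^{-1}.$$

Where $|\rho_\delta*\phi-\phi|\ge\lambda$, (3.5) gives $S\ge\lambda^2/(8\delta^2)$, and so $\theta S\ge\lambda^2/(18\delta^2)$.

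Finally take $W'+T_{3\lambda,\epsilon}(-W')$. This function vanishes wherever $\phi=0$, lies within $15\lambda$ of $\phi$, and has $Q\le Q(W')+\epsilon$. Lemma 3(a) completes the proof. □

### 3.3. The Approximation Theorem

**Theorem 1.** For every $1<p<\infty$ and $v\in W_0^{1,p}(\Omega)$ there is $v_h\in V_0^h$ such that

$$\|\nabla v_h\|_p\le\|\nabla v\|_p,\qquad\|v-v_h\|_p\le Ch\Lambda(p,h)\|\nabla v\|_p.$$

*Proof.* We may assume that $\|\nabla v\|_p=1$, and that $h$ is small, since otherwise $v_h=0$ will do. By Lemma 1 we may assume that $v$ vanishes on $\Omega^t$ for any given $t\le Ch\Lambda$. The constant $p_0$ is determined in Case 3.

**Case 1: $p\le p_0$.** Apply Lemma 2 with $\delta=Ah\Lambda$ and $A$ large. Either $\beta\le c(p-1)$, or $\Lambda=h^{-1/3}$ and $\beta\le h\Lambda$. In the second case we rescale.

**Case 2: $p>p_0$ and $p\ge1/h$.** Let $t=h$ and $v_0=\rho_h*v$. Then

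$$|\nabla v_0|\le(Ch^{-d})^{1/p}\le L:=1+Ch\log(1/h).$$

Apply Lemma 4 to $v_0/L$ with $\epsilon=h$. The function $LI_hW\in V_0^h$ lies within $Ch\log(1/h)$ of $v$ in $L^p$. Its gradient has $L^p$ norm at most $|\Omega|^{1/p}L(1+Ch)$, so we can rescale.

**Case 3: $p_0<p<1/h$.** Put

$$\ell=\log p,\quad\delta=A\sqrt p\,h,\quad t=Bh\ell,\quad\lambda=C_1h\ell,\quad\lambda'=(30+3d)\lambda,\quad\eta=p^{-d-2},\quad r=p^{d+3}h.$$

We fix $A\ge10C_I$ first, then $B$, and then $p_0$. We take $p_0$ so large that $4h\le t\le\delta\le r/2$. With $k=k_\delta$ and $g=\nabla v$, define

$$V=k*v,\qquad\xi=\nabla V,\qquad m=(k*|g|^p)^{1/p},\qquad\omega^2=1-|\xi|^2/m^2,$$

$$v_0=\rho_h*v,\qquad v_1=\rho_\delta*v_0,\qquad e=I_hV-V.$$

*Step 1: pointwise estimates.* We have $k(x-y)\le C(1+|x-x'|/\delta)^{d+4}k(x'-y)$ and $\rho_h\le C(\delta/h)^dk$. Taking $p$-th roots gives

$$m(x)\le(1+C\ell/p)\,m(x')\ \text{ for }|x-x'|\le4r,\qquad|\nabla v_0|\le(1+C\ell/p)\,m. \tag{3.7}$$

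Since $p\ge2$,

$$\int k(x-y)|g(y)-\xi(x)|^2dy\le m(x)^2\omega(x)^2. \tag{3.8}$$

Together with $\sup_{|w|\le h}|\nabla k(z+w)|\le Ck(z)/\delta$ and (2.1), this gives

$$h^{-1}|e|+|\nabla e|+h|D^2V|\le\gamma m\omega,\qquad\gamma=\frac{C_3}{A\sqrt p}, \tag{3.9}$$

with $C_3$ independent of $A$. In particular,

$$|\nabla I_hV|\le|\xi|+|\nabla e|\le m(1+\gamma^2-\omega^2/4). \tag{3.10}$$

Let $\psi\le a\delta^{-d}$ be a radial probability density supported in $B(0,2\delta)$. Then $k-\psi=\operatorname{div}\Gamma$ for the odd field

$$\Gamma(z)=\frac{z}{|S^{d-1}||z|^d}\int_{B(0,|z|)}(k-\psi).$$

We have $|\Gamma|\le Ca\delta^{1-d}$ on $B(0,2\delta)$ and $|\Gamma|\le C\delta^4|z|^{-d-3}$ outside. Thus $\int|\Gamma|^2/k\le Ca^2\delta^2$, and (3.8) gives $|V-\psi*v|\le Ca\delta m\omega$. In particular,

$$|V-v_1|\le C\delta m\omega,\qquad|V-v_0|\le C(\delta/h)^d\delta m\omega. \tag{3.11}$$

*Step 2: a majorant for the energy density.* Let $\chi=\min\{1,2\operatorname{dist}(\cdot,\Omega^c)/t\}$, $\sigma=|\xi|^{p-2}\xi$ and

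$$b=m^p+p\operatorname{div}(\chi e\sigma).$$

Then $\int_\Omega b=\int_\Omega m^p\le1$. We claim that, if $A$ is large,

$$b\ge\tfrac12m^p\ \text{ in }\Omega,\qquad b\ge|\nabla I_hV|^p+c\,m^p\min\{1,p\omega^2\}\ \text{ on elements where }\chi\equiv1. \tag{3.12}$$

Put $y=p\omega^2$ and assume $p\gamma^2=C_3^2/A^2\le1$. By (3.10),

$$(|\xi|+|\nabla e|)^j\le3m^j\exp(-y/8)\qquad\text{for }j=p-2,\ p-1.$$

Hence (3.9) gives

$$p|\sigma||\nabla(\chi e)|\le3\sqrt{p\gamma^2y}\,\exp(-y/8)\,m^p,$$

$$p|e\operatorname{div}\sigma|+p^2(|\xi|+|\nabla e|)^{p-2}|\nabla e|^2\le Cp\gamma^2y\exp(-y/8)\,m^p.$$

The first claim follows when $p\gamma^2$ is small. Where $\chi\equiv1$, the term $p\sigma\cdot\nabla e$ in the Taylor expansion of $|\xi+\nabla e|^p$ cancels against the same term in $b$. This leaves

$$b-|\nabla I_hV|^p\ge m^p\big(1-\exp(-y/2)-Cp\gamma^2y\exp(-y/8)\big),$$

which gives the second claim. This fixes $A$. It now suffices to find $v_h$ close to $v$ with $|\nabla v_h|^p\le b$.

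*Step 3: construction.* Take a lattice cover of $\mathbb R^d$ by balls $B_j$ of radius $r$, and a subordinate partition of unity with $|\nabla\chi_j|\le C/r$. Let $L_j=\sup_{2B_j}\max\{m,|\nabla v_0|\}$. By (3.7),

$$m\le L_j\le(1+C\ell/p)m\le2m\quad\text{on }2B_j.$$

Extend $v_0/L_j$ from $2B_j$ to a 1-Lipschitz function on $\mathbb R^d$, and apply Lemma 4 with $\epsilon=1/p$. Let $W_j$ be $L_j$ times the result. Define

$$w_j=W_j+L_jT_{\lambda',\eta}\Big(\frac{V-W_j}{L_j}\Big),\qquad w=\sum_j\chi_jw_j,\qquad v_h=I_h(\chi w)\in V_0^h.$$

By (3.3), $|w_j-v_0|\le C\lambda m$ on $2B_j$. Also $\chi v_0=v_0$. Thus $|v_h-v_0|\le C\lambda m$, and so $\|v-v_h\|_p\le Ch\log p$.

Fix $K$ and $x\in K$, and write $m=m(x)$. We only consider indices $j$ for which $B_j$ meets $K$. For these, the $\delta$-neighbourhood of $K$ lies in $2B_j$. From

$$w=\sum_j\chi_j(x)w_j+\sum_j(\chi_j-\chi_j(x))(w_j-v_0)$$

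and (2.1) we get

$$|\nabla I_hw|\le\max_j|\nabla I_hw_j|+C\lambda m/r\le\max_j|\nabla I_hw_j|+\eta m. \tag{3.13}$$

The nodal values of $w_j$ do not change if $W_j$ and $V$ are replaced by their affine interpolants on $K$. Applying Lemma 3 to these interpolants, divided by $L_j$, we obtain

$$|\nabla I_hw_j|^2\le\max_K P_j+C\eta m^2,\qquad P_j=(1-\theta)|\nabla I_hW_j|^2+\theta|\nabla I_hV|^2, \tag{3.14}$$

where $\theta$ is evaluated at $s=I_h(V-W_j)/L_j$.

*Step 4: elements on which $\chi\equiv1$.* Let $\tau$ denote the function $|V-v_0|/m$. If $\tau\le\lambda'/2$ on $K$, then $|V-W_j|\le\lambda'L_j$ for all $j$. So $w=V$ on $K$, and (3.12) gives $|\nabla v_h|^p\le b$.

Otherwise $\tau\ge\lambda'/4$ on $K$, and $\tau$ varies there by a factor of at most two. This follows from (3.7), $|\nabla(V-v_0)|\le3m$ and $\lambda'\ge h\log p_0$. By (3.11), $\omega^2\ge cp^{-d-1}$ on $K$, so

$$b\ge|\nabla I_hV|^p+cp^{-d}m^p. \tag{3.15}$$

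We show that

$$P_j\le\max\{|\nabla I_hV|^2,\ (1-4/p)m^2\}. \tag{3.16}$$

Suppose first that $|v_1-v_0|\ge|V-v_0|/2$ throughout $K$. Then $|v_1-v_0|\ge\lambda L_j$ on $K$, and (3.4) gives

$$|\nabla I_hW_j|^2\le L_j^2(1+C/p-c\ell^2/p)\le(1-4/p)m^2.$$

The last inequality holds because $\ell^2$ dominates $\ell$ when $p_0$ is large.

If not, then $|V-v_1|\ge|V-v_0|/2$ at some $x'\in K$. By (3.11), $\omega(x')\ge c\tau(x')/\delta$. So (3.10) gives

$$|\nabla I_hV|^2\le L_j^2\big(1+C/p-c\tau(x')^2/\delta^2\big).$$

Both $|s|$ and $\lambda'$ are at most $4\tau(x')$. Hence $\theta\ge\lambda'^2/(32\tau(x')^2)$ by (3.3), and

$$P_j\le L_j^2(1+C/p-c\lambda'^2/\delta^2)\le(1-4/p)m^2.$$

This proves (3.16).

By (3.13), (3.14) and (3.16),

$$|\nabla v_h|\le\max\{|\nabla I_hV|,(1-2/p)m\}+C\eta m.$$

The maximum is at most $(1+1/p)m$. Therefore

$$|\nabla v_h|^p\le\max\{|\nabla I_hV|^p,\ m^p/4\}+Cp^{-d-1}m^p\le b,$$

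by (3.12) and (3.15).

*Step 5: the remaining elements.* These lie in $\Omega^{t-h}$, where $v_0=0$. So $W_j=0$ and $|w|\le C\lambda m$ on $K$. Since $t\le\delta$ and $\Omega$ is a bounded Lipschitz domain, $\int_{\Omega^c}k(x-y)\,dy\ge c$. As $g=0$ on $\Omega^c$, Cauchy–Schwarz gives $\omega^2\ge c$.

By (3.10), (3.13) and (3.14), $|\nabla I_hw|\le(1-c_1)m$, with $c_1>0$ independent of $B$. Writing $\chi w=\chi(x)w+(\chi-\chi(x))w$, we find

$$|\nabla v_h|\le(1-c_1)m+C\lambda m/t\le(1-c_1/2)m$$

if $B$ is large. For large $p_0$ this implies $|\nabla v_h|^p\le m^p/2\le b$. □

**Corollary 1.** Estimate (1.3) holds for all $1<p<\infty$ and $f\in L^q(\Omega)$.

*Proof.* Apply Theorem 1 to $u$. Then

$$J(u_h)-J(u)\le J(v_h)-J(u)\le\int f(u-v_h)\le Ch\Lambda\|f\|_q\|\nabla u\|_p.$$

Also $J(u_h)\le0$, so (2.2) gives $J(u_h)-J(u)\le C(p-1)\|f\|_q\|\nabla u\|_p$. □

## 4. LOWER BOUNDS

### 4.1. A Locking Estimate

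In this section we make the following assumption.

**(M)** Every element has $h_K\ge h/R$, and the unit normals of the facets belong to a finite set independent of $h$.

This covers the regular refinements of a fixed triangulation of a polygon, and the standard simplicial subdivisions of cubic grids. Constants may now depend on the set of normals. In any open set of directions we can fix a unit vector $e_0$, and then $\alpha\in(0,1]$, such that $|n\cdot e_0|\ge\alpha$ for all facet normals $n$. Below we write $\zeta=\nabla v_h$. The jump of $\zeta$ across a facet is parallel to its normal.

For a unit vector $\nu$ put

$$\Psi(\zeta,\nu)=\big||\zeta|-1\big|+|\zeta|-\nu\cdot\zeta\ge0.$$

We have $1-\nu\cdot\zeta=\Psi-2(|\zeta|-1)_+$. By Young's inequality, for $a\ge0$,

$$a(1-\nu\cdot\zeta)\ge a\Psi(\zeta,\nu)-\frac{|\zeta|^p}p-\frac{(2a)^q\log^+(2a)}{p-1}. \tag{4.1}$$

**Lemma 5.** Let $S_r=\{r<|x|<2r,\ |x/|x|-e_0|<\alpha/2\}\subset\Omega$, with $r\ge Ch$. For every $v_h\in V_0^h$,

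$$\int_{S_r}\Psi(\nabla v_h,\pm x/|x|)\,dx\ge chr^{d-1}.$$

*Proof.* We may take $\nu=x/|x|$. The set $S_r$ contains the $h$-neighbourhood of a cube of side $cr$, centred at $\frac32re_0$, with an edge direction $e'\perp e_0$. Almost every segment crossing this cube in the direction $e'$ passes through elements $K_1,\dots,K_I$, of which consecutive ones share a facet. Let $\zeta_i$ be the gradient on $K_i$, and let $\Psi_i$ be the mean of $\Psi$ over $K_i$.

Suppose that $\sum_i\Psi_i\le\epsilon$, with $\epsilon$ small. Since $|\zeta-\nu|^2\le\Psi^2+2\Psi$, we have $|\zeta_i-e_0|\le3\alpha/4$ for all $i$. Since $\nu$ turns by a fixed angle along the segment, we also have $|\zeta_I-\zeta_1|\ge c$. On the other hand,

$$\frac\alpha2|\zeta_{i+1}-\zeta_i|\le|\zeta_{i+1}-\zeta_i|\,|n\cdot(\zeta_{i+1}+\zeta_i)|=\big||\zeta_{i+1}|^2-|\zeta_i|^2\big|\le3(\Psi_i+\Psi_{i+1}).$$

Summing gives $c\le C\epsilon$. Thus $\sum_i\Psi_i\ge c$ for almost every segment. Now integrate over the cross-section of the cube. Each element has a shadow of measure at most $Ch^{d-1}$ and volume at least $ch^d$, which gives the result. □

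### 4.2. Extremal Loads

Choose the origin so that $B(0,r_0)\subset\Omega$ with $r_0\le1$, and let $\nu=-x/|x|$.

**Example 1.** Take a fixed nonzero smooth function supported in the unit ball and orthogonal to all affine functions. Let $f$ be its dilate to a ball of diameter $h_K/R$ inside an element $K$. Testing with $f$ itself gives

$$N_h=0,\qquad N\ge ch\|f\|_q. \tag{4.2}$$

**Example 2 (large $p$).** Let $r_1=\min\{ph,r_0\}$, and suppose that $r_1/h\ge C_*$ for a large constant $C_*$. Put

$$a(x)=(r_1/|x|)^{d-1}\min\{(|x|/h)^d,\ 1,\ 2(1-|x|/r_1)_+\},\qquad f=-\operatorname{div}(a\nu),\qquad v=(r_1-|x|)_+.$$

Then $\|f\|_q\|\nabla v\|_p\le Cr_1^{d-1}(r_1/h)^{d/p}\le Cr_1^{d-1}$.

Let $\|\nabla v_h\|_p\le\|\nabla v\|_p$. Since $p\ge C_*$, the last two terms of (4.1) have total integral at most $Cr_1^d/p\le Chr_1^{d-1}$. Apply Lemma 5 to dyadic values of $r$ between $Ch$ and $r_1/4$. This gives

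$$\int f(v-v_h)=\int a(1-\nu\cdot\zeta)\ge chr_1^{d-1}\log(r_1/h)-Chr_1^{d-1}.$$

Consequently, for large $C_*$,

$$N-N_h\ge ch\log(r_1/h)\|f\|_q\ge ch\Lambda\|f\|_q. \tag{4.3}$$

**Example 3 ($p$ near one).** For $r_1\le r_0/2$ put

$$a(x)=\big(1-\big||x|/r_1-1\big|\big)_+,\qquad f=-\operatorname{div}(a\nu),\qquad\delta=(h/r_1)^{2/3}.$$

The solution is radial, with $\nabla u=a^{q-1}\nu$. Since $|f|\le C/r_1$, we have $N=\|a\|_q\ge cr_1\|f\|_q$.

**Lemma 6.** There is $\epsilon>0$ such that, in Example 3, $N_h\le(1-\epsilon\delta)N$ whenever $\delta\le\epsilon$ and $p-1\le\epsilon\delta$.

*Proof.* By scaling we take $r_1=1$, so that $h=\delta^{3/2}$ and $N\asymp1$. Suppose that $\|\zeta\|_p\le1$ and $\int a\nu\cdot\zeta>(1-\epsilon\delta)N$. Since $\int a|\zeta|\le N$,

$$\int a(|\zeta|-\nu\cdot\zeta)\le C\epsilon\delta. \tag{4.4}$$

We first show that $v_h$ makes a jump across the shell $Z=\{||x|-1|<2\delta\}$. Let $\tilde a=a$ on $Z$ and $\tilde a=(1+\delta)a$ elsewhere. On its support $\tilde a\le1-\frac12||x|-1|$, so $\int\tilde a^q\le C/q\le C\int a^q$. Hence

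$$\int\tilde a|\zeta|\le C^{1/q}N\le(1+C\epsilon\delta)N,\qquad\text{and so}\qquad\int_{Z^c}a|\zeta|\le C\epsilon.$$

Apply the Poincaré inequality on the two annuli adjacent to $Z$, and integrate along radii. We obtain constants $c_-,c_+$ such that

$$\int_{S^{d-1}}|v_h(s\vartheta)-c_\mp|\,d\vartheta\le C\epsilon \tag{4.5}$$

for $s\in[\frac12,1-2\delta]$ and $s\in[1+2\delta,\frac32]$ respectively. We also have $\int_Za\nu\cdot\zeta\ge c$, $\int_Z|\zeta|\le C$, and $a|x|^{d-1}=1+O(\delta)$ on $Z$. Integration in polar coordinates therefore gives $c_--c_+\ge c$.

Choose at least $c\delta^{1-d}$ points $x_i$ on the unit sphere, at mutual distances at least $10\delta$, with $|x_i\cdot e_0|\le\alpha/4$. Let $D_i$ be the distance in $L^1(B(x_i,4\delta))$ from $v_h$ to the affine functions. This ball contains the two balls $B((1\mp3\delta)x_i,\delta)$. The $L^1$ distances of an affine function from $c_-$ on the first and from $c_+$ on the second add up to at least $c\delta^d$. By (4.5),

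$$\sum_iD_i\ge c\delta-C\epsilon\delta. \tag{4.6}$$

For an upper bound, let $\tau_i=e_0-(e_0\cdot x_i)x_i$. Then $|\tau_i\cdot n|\ge3\alpha/4$ for all facet normals, so the jumps of $\zeta$ are controlled by those of $\tau_i\cdot\zeta$. Two applications of the Poincaré inequality give

$$D_i\le C\delta^2|D^2v_h|(B(x_i,4\delta))\le C\delta^2h^{-1}\int_{B(x_i,5\delta)}|\tau_i\cdot\zeta|.$$

On the last ball $|\tau_i\cdot\nu|\le C\delta$, and hence

$$|\tau_i\cdot\zeta|\le\sqrt{2|\zeta|(|\zeta|-\nu\cdot\zeta)}+C\delta|\zeta|.$$

By (4.4) and Cauchy–Schwarz,

$$\sum_iD_i\le C\sqrt\delta\,(\sqrt{\epsilon\delta}+\delta)\le C\sqrt\epsilon\,\delta.$$

This contradicts (4.6) when $\epsilon$ is small. □

We can now show that Theorem 1 and Corollary 1 are sharp.

**Theorem 2.** Assume (M). For every $1<p<\infty$ there is a nonzero $f\in L^\infty(\Omega)$, depending on $p$ and the mesh, such that

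$$J(u_h)-J(u)\ge c\min\{h\Lambda,p-1\}\|f\|_q\|\nabla u\|_p. \tag{4.7}$$

Moreover, every $v_h\in V_0^h$ with $\|\nabla v_h\|_p\le\|\nabla u\|_p$ satisfies $\|u-v_h\|_p\ge ch\Lambda\|\nabla u\|_p$.

*Proof.* For such $v_h$ we have $\int f(u-v_h)\ge(N-N_h)\|\nabla u\|_p$. So the second assertion follows from

$$N-N_h\ge ch\Lambda\|f\|_q. \tag{4.8}$$

By (2.2),

$$J(u_h)-J(u)=\frac Nq\big(1-(N_h/N)^q\big)\|\nabla u\|_p\ge\frac{N-N_h}q\|\nabla u\|_p. \tag{4.9}$$

Let $p>2$. Use Example 2 if $r_1/h\ge C_*$. Otherwise $\Lambda\le C$, and we use Example 1. In both cases (4.8) holds, and (4.9) gives (4.7).

Let $p\le2$. Put $\delta=\max\{(p-1)/\epsilon,(2h/r_0)^{2/3}\}$ and $r_1=h\delta^{-3/2}$. If $\delta\le\epsilon$, Lemma 6 gives

$$N-N_h\ge c\delta r_1\|f\|_q=ch\delta^{-1/2}\|f\|_q,$$

which is (4.8). Since $\epsilon\delta\ge1/q$, it also gives $(N_h/N)^q\le1/2$. Then (4.9) yields (4.7), because

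$$N/q\ge c(p-1)r_1\|f\|_q,\qquad(p-1)r_1\ge c\min\{h(p-1)^{-1/2},\,p-1\}.$$

If $\delta>\epsilon$, then $p-1\ge c$ or $h\ge c$. In either case $\Lambda\le C$ and $h/q\ge c\min\{h\Lambda,p-1\}$, so Example 1 suffices. □

## 5. APPLICATIONS TO FIXED LOADS

The loads in Theorem 2 vary with $p$ and $h$. We now show that both effects occur for fixed data. Constants $C_f$ may depend on $f$.

**Theorem 3.** Let $1<p\le2$.

(a) For every nonzero $f\in L^\infty(\Omega)$,

$$\frac{\|\nabla(u-u_h)\|_p}{\|\nabla u\|_p}\le C_f\Big(\frac h{(p-1)^{3/2}}\Big)^{1/2}.$$

(b) Assume (M). There is a load $f\in L^\infty(\Omega)$, independent of $p$ and $h$, such that for small $h$ and $p-1\le ch^{2/3}$,

$$\frac{\|\nabla u_h\|_p}{\|\nabla u\|_p}\le\exp\Big(-\frac{ch^{2/3}}{p-1}\Big).$$

*Proof.* (a) Testing with a fixed smooth function shows that $\|f\|_q\le C_fN$. Corollary 1 then gives

$$J(u_h)-J(u)\le C_fh(p-1)^{-1/2}\|\nabla u\|_p^p.$$

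By (2.4), Hölder's inequality and $\|\nabla u_h\|_p\le\|\nabla u\|_p$,

$$J(u_h)-J(u)\ge c(p-1)\|\nabla(u-u_h)\|_p^2\|\nabla u\|_p^{p-2}.$$

Combining the two estimates proves (a).

(b) Take Example 3 with $r_1=r_0/2$. By (2.2) the quotient equals $(N_h/N)^{1/(p-1)}$, and Lemma 6 applies. □

**Remark 1.** Thus $(p-1)^{3/2}$ is the resolution threshold as $p\to1$. Well below it, the relative error is small for each bounded load. Well above it, under (M), the discrete solution can be exponentially smaller than $u$. The exponent $1/(p-1)$ that amplifies a perturbation of $f$ in [11, Remark 1] amplifies the discretization error in the same way.

**Theorem 4.** (a) If $f\in L^2(\Omega)$, then $J(u_h)-J(u)\le C_fh\log(1/h)$ for all $p\ge2$. If also $f\ge0$ and $p\ge1/h$, then

$$\int_\Omega f|u-u_h|\le C_fh\log(1/h).$$

(b) Let $\Omega\subset\mathbb R^2$ be a polygon with a re-entrant corner, let $f=1$, and assume (M). For small $h$ and all $p\ge1/h$,

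$$J(u_h)-J(u)\asymp\|u-u_h\|_1\asymp h\log(1/h).$$

*Proof.* (a) Since $\|\nabla u\|_p^{p-1}\le C\|f\|_2$, both $\|\nabla u\|_p$ and $E=\int fu$ are bounded uniformly in $p\ge2$. Corollary 1 gives the first estimate.

For the second, assume $f\ne0$. Let $v_+=\max\{u,u_h\}$, $v_-=\min\{u,u_h\}$ and $t_\pm=\int fv_\pm/E$. By (2.2), $\|\nabla v_\pm\|_p^p\ge|t_\pm|^pE$. With Young's inequality $2t\le|t|^p/p+2^q/q$, this gives

$$J(v_\pm)-J(u)\ge E\Big(\frac{|t_\pm|^p-1}p-(t_\pm-1)\Big)\ge E\Big(|t_\pm-1|-\frac Cp\Big).$$

Since $J(v_+)+J(v_-)=J(u)+J(u_h)$, we conclude that

$$\int f|u-u_h|=E(t_+-t_-)\le J(u_h)-J(u)+CE/p.$$

(b) By (2.2), $\|u-u_h\|_1\ge\int(u-u_h)=q(J(u_h)-J(u))$. So only the lower bound for the energy remains.

Let $\phi=\operatorname{dist}(\cdot,\partial\Omega)$ and $\nu=\nabla\phi$. Up to a null set, $\Omega$ is foliated by maximal segments along which $\phi$ grows with unit speed. Each starts perpendicularly from a side or from a re-entrant vertex. On a segment of length $l$, put $a=l-\phi$ in the first case and $a=(l^2-\phi^2)/(2\phi)$ in the second. Integration along the segments gives

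$$\int_\Omega v=\int_\Omega a\,\nu\cdot\nabla v$$

for Lipschitz functions $v$ vanishing on $\partial\Omega$.

The function $a$ is bounded apart from singularities of order $1/|x-z|$ at the re-entrant vertices $z$. Using $J(u)\le J(\phi)$ and (4.1), we get

$$J(u_h)-J(u)\ge\int_\Omega\Big(\frac{|\nabla u_h|^p-1}p+a(1-\nu\cdot\nabla u_h)\Big)\ge\int_\Omega a\Psi(\nabla u_h,\nu)-\frac Cp.$$

Place the origin at a re-entrant vertex. On a fixed open sector there, $\nu=x/|x|$ and $a\ge c/|x|$. Choose $e_0$ and $\alpha$ so that the sets $S_r$ lie in this sector for small $r$. By Lemma 5, each dyadic $r$ between $Ch$ and $c$ contributes at least $ch$. The right side is therefore at least $ch\log(1/h)-Ch$. □
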